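\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\RP}{\mathcal R_{\textup P}}
\newcommand{\Cclip}{C_{\textup{clip}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\opnorm}[1]{\left\|#1\right\|_{\textup{op}}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
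\newtheorem{definition}[lemma]{Definition}

\title{The Price of Ill-Conditioning in Private Gradient Descent,\\ for Every Architecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentially private gradient descent (DP-GD) can match standard gradient descent in heavily over-parameterized models. For random features on well-conditioned $d$-dimensional data, Bombari and Mondelli obtained privacy for free once $n\varepsilon\gg d$, and they explained this by a surplus of samples. When the data are ill-conditioned, one may hope that a larger model or a better optimizer will learn their geometry along the way. We determine, up to logarithmic factors, how far this can go. We consider all methods that access the data through clipped sums with Gaussian noise, over the training set or over large random batches. The architecture, the loss, the update rule and the number of steps are arbitrary. If the $j$-th eigenvalue of the covariance lies between $1$ and $\lambda_j$, the minimax cost of privacy in this class is
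\[
\min\Big\{1,\ \frac{d}{n^2\varepsilon^2}\Big(d+\sum_{j>n\varepsilon/\sqrt d}\lambda_j\Big)\Big\}.
\]
On a mixture of two Gaussians with condition number $\kappa$, no such method beats random guessing until $n\varepsilon\approx d\sqrt{\min(\kappa,d)}$. Least squares needs only $n\approx d$ on this task, and a known polynomial-time private algorithm needs only $n\varepsilon\approx d$. Noisy gradients therefore lose up to a factor $\sqrt d$ in sample size that privacy does not require, and no choice of model recovers it.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dmns} limits what a trained model reveals about any single training sample. In deep learning it is nearly always enforced in the same way: the per-sample gradients are clipped, summed, and perturbed with Gaussian noise \citep{abadi}. Most of the effort goes into what surrounds this step. Models are made larger \citep{de}, and optimizers are made adaptive or preconditioned \citep{asi,koskela}. It is natural to ask how much of the cost of privacy can be removed by such choices.

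Bombari and Mondelli \citep{bm} gave an encouraging answer. They studied DP gradient descent (DP-GD) on a random features model with $n$ samples in dimension $d$, where $d\ll n\ll d^{3/2}$. They showed that its test loss matches that of non-private gradient descent (GD) as soon as $n\varepsilon\gg d$, with a bound that does not grow with the number of parameters. Their explanation is that the learning curve of GD has a plateau: order $d$ samples suffice for learning, and the surplus pays for privacy.

That theorem assumes well-conditioned data. Its authors expect the bound to depend on the condition number otherwise, as the known bounds for DP-GD in linear regression do \citep{varshney,liu}. Yet the plateau argument makes no reference to conditioning. GD on a linear model, run to convergence, reaches the best linear test loss
\[
\mathcal R^*=\min_{\theta\in\R^d}\E\big[(y-x^\top\theta)^2\big]
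\]
up to $o(1)$ when $n\gg d$, whatever the covariance of the (sub-Gaussian) inputs. The surplus is still there. Moreover, a bound for one linear parameterization says nothing about a deep network, which might learn to whiten its inputs, or about an optimizer that estimates curvature.

Is there, then, a model or an optimizer with which DP-GD turns this surplus into privacy? If not, which features of the spectrum decide the cost? And is that cost due to privacy, or to the way in which DP-GD enforces it? We answer these questions for the excess population risk
\begin{equation}\label{eq:excess}
\RP=\mathcal R(f)-\mathcal R^*,\qquad \mathcal R(f)=\E_{(x,y)}\big[(y-f(x))^2\big],
\end{equation}
where the privately trained predictor $f$ need not be linear.

\subsection{Main contribution}

We call an algorithm a \emph{noisy gradient method} if it sees the data only through adaptively chosen, clipped and Gaussian-perturbed sums (Definition \ref{def:ngm}). This covers DP-GD on any network, with any loss and any update rule.

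\begin{theorem*}[main result -- informal]
Let the inputs be sub-Gaussian, with $j$-th covariance eigenvalue between $1$ and $\lambda_j$, where $\lambda_1\ge\dots\ge\lambda_d$. Let $\varepsilon=\mathcal O(1)$ and $\delta=1/\mathrm{poly}(n)$, and set
\[
\Delta=\frac{d}{n^2\varepsilon^2}\Big(d+\sum_{j>n\varepsilon/\sqrt d}\lambda_j\Big).
\]
Every noisy gradient method calibrated to $(\varepsilon,\delta)$-DP, with full batches or with large random batches as in Assumption \ref{ass:privacy}, has worst-case excess risk at least $\min(1,\Delta)$. One such method has excess risk at most $d/n+\Delta$. Both statements hold up to logarithmic factors in $\Delta$ and in the cut-off of the sum.
\end{theorem*}

In words, a noisy gradient method can neutralize about $n\varepsilon/\sqrt d$ large eigenvalues, and it pays in full for the others. The term $d/n$ is the usual non-private rate. It follows that privacy becomes free for this class at
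\[
n\varepsilon\approx\sqrt{d\,\mathsf D},\qquad \mathsf D=\sum_{j=1}^d\min(j,\lambda_j).
\]
The table compares this threshold with what other approaches need, ignoring logarithms.

\begin{center}
\begin{tabular}{lccc}
\toprule
Size of $n\varepsilon$ for $\RP=o(1)$ & general & $\lambda_j=\kappa$ & $\lambda_j=(d/j)^2$\\
\midrule
Standard bound for DP-GD \citep{bst} & $(d\sum_j\lambda_j)^{1/2}$ & $d\sqrt\kappa$ & $d^{3/2}$\\
Full private whitening \citep{klsu} & $d^{3/2}$ & $d^{3/2}$ & $d^{3/2}$\\
Best noisy gradient method (this work) & $(d\,\mathsf D)^{1/2}$ & $d\sqrt{\min(\kappa,d)}$ & $d^{7/6}$\\
Data-dependent noise \citep{issp} & $d$ & $d$ & $d$\\
\bottomrule
\end{tabular}
\end{center}

The lower bound is the main point. Its hard instance is a mixture of two Gaussians with a common covariance. Take $\varepsilon$ constant, $\kappa=d$, and any $n$ in the window $d\ll n\ll d^{3/2}$ of \citep{bm}. Then the test loss of GD has already reached its plateau, and a polynomial-time private algorithm matches it. Meanwhile DP-GD classifies at chance level on every architecture (Theorem \ref{thm:chance}). The surplus of samples is real, but noisy gradients cannot use it.

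Since private algorithms do succeed at $n\varepsilon\approx d$, no argument based on privacy alone can prove this. Nor can one argue from the output, because a good classifier has only $d$ parameters and reveals little about the covariance. We show that the \emph{gradients} of a successful method must reveal it. To be useful, they must react strongly to low-variance directions, while clipping prevents them from reacting strongly to high-variance ones. Their Jacobians thus locate the low-variance subspace. On the other hand, an information inequality specific to Gaussian-perturbed sums shows that the training history knows too little about this subspace.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:ngm} defines the class of methods, and Section \ref{sec:main} states the results. The lower bounds are proved in Section \ref{sec:lower} and the upper bound in Section \ref{sec:upper}. Section \ref{sec:conclusion} discusses what the lower bounds leave open.

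\section{Related work}\label{sec:related}

\paragraph{Over-parameterized models.} Classical bounds for private convex optimization grow with the number of parameters \citep{bst}. This dependence disappears for generalized linear models \citep{song}, and \citep{bm} obtains vanishing excess risk for random features on well-conditioned data. These works analyze a given model. Our lower bound holds for all models at once.

\paragraph{Linear regression.} DP-GD needs nearly $d/\varepsilon$ samples when the condition number is bounded \citep{varshney,liu,browngd}. Bombari, Luo, Seroussi and Mondelli \citep{blsm} obtain the optimal rate in that case, and they derive scaling laws for one-pass DP-GD under power-law spectra. See \citep{lev} for a recent method based on sketching. Brown et al.\ \citep{issp}, building on \citep{bhs,kdh}, remove the condition number by adding noise whose covariance depends on the data and is never released. They observe that earlier efficient methods pay either $d^{3/2}$ samples or a power of the condition number, and they describe the latter as inherent in private first-order optimization. We prove that every noisy gradient method faces this alternative. To our knowledge, no lower bound for this class that grows polynomially with the condition number was known.

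\paragraph{Lower bounds.} Fingerprinting and score attacks \citep{buv,cwz,score} show that every private regression algorithm needs about $d/\varepsilon$ samples. Estimating a covariance matrix in operator norm, or a principal subspace of proportional dimension, needs about $d^{3/2}/\varepsilon$ \citep{dttz,kms}. The latter results do not apply to regression, as \citep{issp} shows. Our class is a vector-valued version of the noisy-sum model of \citep{sulq}. Related models are known to be weaker than general DP for parity learning and selection \citep{klnrs,cu}. The separation here concerns a dense convex problem, and it comes with a matching upper bound.

\paragraph{Tools.} The integration by parts in our lower bound is that of the score attack \citep{score}. The information bound uses the I-MMSE formula \citep{gsv} and the entropic Brascamp--Lieb inequality \citep{cce}. Our algorithm stops the recursive private whitening of \citep{klsu} early, using a chain of regularized matrices as in \citep{klmms}. Low-rank private preconditioning is also studied in \citep{koskela}. Choosing the clipping level so that clipping does not occur follows \citep{browngd,bm}.

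\section{Noisy gradient methods}\label{sec:ngm}

The training samples are $z_i=(x_i,y_i)\in\R^d\times[-1,1]$, for $i\in[n]$. An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\P(\mathcal A(D)\in S)\le e^\varepsilon\P(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one sample.

\begin{definition}[Noisy gradient method]\label{def:ngm}
Fix integers $T,p$, a sampling rate $\nu\in(0,1]$ and levels $\gamma_1,\dots,\gamma_T>0$. At step $t$, the method uses $Y_1,\dots,Y_{t-1}$ to choose a map $q_t:\R^d\times[-1,1]\to\R^p$ with $\sup_z\norm{q_t(z)}_2\le\gamma_t$. It then observes
\begin{equation}\label{eq:step}
Y_t=\sum_{i=1}^n\omega_{t,i}\,q_t(z_i)+B_t,
\end{equation}
where the $\omega_{t,i}\sim\mathrm{Bernoulli}(\nu)$ and the $B_t\sim\mathcal N(0,I_p)$ are independent and unobserved. The output is a predictor $f:\R^d\to\R$ that depends on the transcript $Y=(Y_1,\dots,Y_T)$. All choices are measurable and may use a random seed independent of the data. The \emph{budget} of the method is
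\[
\mu=\nu\Big(\sum_{t=1}^T\gamma_t^2\Big)^{1/2}.
\]
\end{definition}

For DP-GD, $q_t$ is the clipped per-sample gradient at the current parameters, divided by the noise level, and $1/\gamma_t$ is the noise multiplier. The definition also allows momentum, Adam-type updates, per-layer clipping, and Gaussian perturbation of second moments or Hessians. It places no limit on $p$, on $T$, or on computation.

The budget is the usual measure of privacy. For $\nu=1$, the method satisfies $2\mu^2$-zero-concentrated DP \citep{bs}. It is therefore $(\varepsilon,\delta)$-DP for $\varepsilon\le8\log(1/\delta)$ if
\begin{equation}\label{eq:calibration}
\mu=\frac{\varepsilon}{\sqrt{32\log(1/\delta)}}.
\end{equation}
This is exactly the calibration of DP-GD in \citep{bm}. For $\nu<1$, the calibration in Theorem 1 of \citep{abadi} is \eqref{eq:calibration} up to a constant.

Both of our proofs compare the law $\P$ of the method with the law $\P^-$ obtained by omitting the $n$-th sample from every sum \eqref{eq:step}. For $\omega\in\{0,1\}^T$, set
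\[
\mathcal E_\omega(z,B)=\exp\Big(\sum_t\omega_t\big[\ip{q_t(z)}{B_t}-\tfrac12\norm{q_t(z)}_2^2\big]\Big).
\]
Condition on the data and on all the $\omega_{t,i}$. Multiplying the Gaussian likelihood ratios of the $T$ steps shows that the density of $Y$ under $\P$ with respect to $\P^-$ is $\mathcal E_{\omega_{\cdot,n}}(z_n,B)$, where $B$ is the noise of the run under $\P^-$. Next, fix $z,\omega,\omega'$ and integrate $B_T,\dots,B_1$ in this order. Under either law, and conditionally on the data, this gives
\begin{equation}\label{eq:moments}
\E\big[\mathcal E_\omega(z,B)\big]=1,\qquad \E\big[\mathcal E_\omega(z,B)\,\mathcal E_{\omega'}(z,B)\big]\le\exp\Big(\sum_t\omega_t\omega'_t\gamma_t^2\Big).
\end{equation}
In particular, if $\nu=1$, the Cauchy--Schwarz inequality gives, for any event $\mathcal B$ determined by the data and the transcript,
\begin{equation}\label{eq:transfer}
\P(\mathcal B)\le e^{\mu^2/2}\,\P^-(\mathcal B)^{1/2}.
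\end{equation}

\section{Main result}\label{sec:main}

Fix a constant $K\ge7$ and numbers $\lambda_1\ge\dots\ge\lambda_d\ge1$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $K$ and may change between lines.

\begin{assumption}[Data distribution]\label{ass:data}
The samples are i.i.d.\ with $|y|\le1$. The matrix $\Sigma=\E[xx^\top]$ satisfies $\Sigma\succeq I$, and its $j$-th largest eigenvalue is at most $K\lambda_j$. Moreover, $\norm{v^\top x}_{\psi_2}\le K(v^\top\Sigma v)^{1/2}$ for all $v\in\R^d$.
\end{assumption}

The method may know the numbers $\lambda_j$, but it does not know $\Sigma$. Well-conditioned data correspond to $\lambda_1=1$.

\begin{assumption}[Privacy budget and batches]\label{ass:privacy}
\[
\mu^2\le\frac K{\log d},\qquad \max_t\gamma_t^2\le\frac K{\log d},\qquad n\nu\ge d.
\]
\end{assumption}

By \eqref{eq:calibration}, the first condition holds when $\varepsilon=\mathcal O(1)$ and $\delta\le1/d$. For full batches, the second condition follows from the first, and the third reads $n\ge d$. For random batches, the last two ask for a noise multiplier of order at least $\sqrt{\log d}$ and an expected batch size of at least $d$.

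For $r\ge0$, define
\[
\Delta(r)=\frac d{n^2\mu^2}\Big(d+\sum_{r<j\le d}\lambda_j\Big),\qquad \ell=\log(n\lambda_1).
\]

\begin{theorem}\label{thm:main}
There are constants $C_+,c_->0$, depending only on $K$, such that the following holds for all sufficiently large $d$, with
\[
r_+=C_+\frac{n\mu\log d}{\sqrt d},\qquad r_-=c_-\frac{n\mu}{\ell^2\sqrt d}.
\]
\begin{enumerate}
\item[(i)] For every noisy gradient method satisfying Assumption \ref{ass:privacy}, there is a distribution satisfying Assumption \ref{ass:data} on which
\[
\E[\RP]\ge c\min\Big\{1,\ \frac{\Delta(r_+)}{\log^3d}\Big\}.
\]
\item[(ii)] For every $\mu\in(0,1]$, there is a polynomial-time noisy gradient method, with $\nu=1$ and budget $\mu$, such that on every distribution satisfying Assumption \ref{ass:data},
\[
\E[\RP]\le C\Big(\frac dn+\ell^4\Delta(r_-)\Big).
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
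Let $\ell=\mathcal O(\log d)$ and $\mathsf D=\sum_j\min(j,\lambda_j)$. If $n\mu\le\sqrt{d\,\mathsf D}/\log^2d$, the lower bound in (i) is a positive constant. If $n\mu=\omega(\sqrt{d\,\mathsf D}\log^2d)$, the upper bound in (ii) is $o(1)$.
\end{corollary}

For example, let $\lambda_j=(d/j)^\alpha$. Up to logarithms, the threshold for $n\mu$ is $d$ when $\alpha\le1$, and it is $d^{(3\alpha+1)/(2\alpha+2)}$ when $\alpha>1$.

The hard distributions have three parameters: an integer $1\le r\le d/2$, a variance $\Lambda\ge1$ and a signal strength $\rho>0$. Draw $W\in\R^{d\times r}$ with standard Gaussian entries and, independently, $u\sim\mathcal N(0,\rho^2I_d/d)$. Given $(W,u)$, a sample is
\begin{equation}\label{eq:model}
y\sim\mathrm{Unif}\{\pm1\},\qquad x=y\,(u+sW\zeta+g),\qquad s=\sqrt{\Lambda/d},
\end{equation}
where $\zeta\sim\mathcal N(0,I_r)$ and $g\sim\mathcal N(0,I_d)$ are independent. The two classes are thus $\mathcal N(\pm u,\Sigma_0)$, with $\Sigma_0=I+s^2WW^\top$. Below the threshold, the failure on this family is complete.

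\begin{theorem}\label{thm:chance}
Fix $\rho\ge1$, and take $r=\lfloor d/2\rfloor$ and $\Lambda=\kappa\ge1$ in \eqref{eq:model}. With probability $1-o(1)$ as $d\to\infty$, $\Sigma$ has condition number $\mathcal O(\kappa)$ and $\mathcal R^*\le3/(3+\rho^2)$. If
\[
n\mu\log d=o\big(d\sqrt{\min(\kappa,d)}\big),
\]
then every noisy gradient method satisfying Assumption \ref{ass:privacy} has
\[
\P(\sign f(x)=y)\le\tfrac12+o(1),\qquad \E[\mathcal R(f)]\ge1-o(1).
\]
This remains true if $W$ is revealed to the method after its last step.
\end{theorem}

For comparison, we record a consequence of \citep{issp}. It shows that these lower bounds do not extend to all private algorithms.

\begin{proposition}\label{prop:issp}
Let Assumption \ref{ass:data} hold, and let $\varepsilon\le1$ and $\delta\le1/20$. If $n\varepsilon=\omega(d\log n\log^2(1/\delta))$, a polynomial-time $(\varepsilon,\delta)$-DP algorithm has $\RP=o(1)$ with probability $1-o(1)$, whatever the $\lambda_j$.
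\end{proposition}

Corollary \ref{cor:threshold} and Proposition \ref{prop:issp} are proved in Appendix \ref{app}.

\section{Proof of the lower bounds}\label{sec:lower}

\paragraph{Notation.} The data follow \eqref{eq:model}, with latent variables $(\zeta_i,g_i)$, and expectations include the draw of $(W,u)$. We fix the seed of the method. We write $\E^-$ for expectation under $\P^-$, and $\E_z$ for integration over one fresh sample $z$ and its latent variables $(\zeta,g)$, with everything else fixed. Mutual information is $I(\cdot\,;\cdot)$, the Hilbert--Schmidt norm is $\norm{\cdot}_F$, and $\Pi^\perp=I-\Pi$. We often use Bessel's inequality: if $g$ is standard Gaussian and $\psi$ is a random element of a Hilbert space, then $\norm{\E[\psi g^\top]}_F^2\le\E\norm\psi^2$.

\subsection{Technical outline}

Both lower bounds follow from the next statement, which says that the transcript is of no use for finding $u$, even to someone who knows $W$.

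\begin{proposition}\label{prop:core}
For all $\epsilon_0,\bar\rho>0$, there is $c_0=c_0(\epsilon_0,\bar\rho,K)>0$ with the following property for large $d$. Let Assumption \ref{ass:privacy} hold, let $\rho\le\bar\rho$, and suppose that either
\begin{enumerate}
\item[(a)] $\rho\,n\mu\log d\le c_0d$, or
\item[(b)] $n\mu\log d\le c_0r\sqrt d$ and $\rho\,n\mu\log d\le c_0\sqrt{dr\Lambda}$.
\end{enumerate}
Let $V:\R^d\to\R^d$ be a $C^1$ vector field determined by $(Y,W)$, with $\norm{V(0)}_2\le1$ and $\norm{\nabla V}_F\le1/\rho$ everywhere. Then $\E\ip u{V(u)}\le\epsilon_0\rho$.
\end{proposition}

Case (a) is the usual score attack, which bounds the progress on $u$ by the norm of a score vector. Under (b) this norm can be large, because a method can find a few directions orthogonal to $W$ and measure $u$ very accurately along them. We will show that the score is small \emph{outside a subspace of small dimension}. The first step bounds what the method learns about $W$.

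\begin{lemma}\label{lemma:info}
Every noisy gradient method with budget $\mu$ and $n\nu\ge d$ satisfies
\[
I(W;Y\mid u)\le C\,n^2\mu^2/r.
\]
\end{lemma}

Since $W$ has $dr$ entries, this is a small amount per entry when $n\mu\ll r\sqrt d$.

Next, we introduce side information that is used only in the analysis. Let $A=\lceil\log d\rceil$, $Y^0=Y$ and $B^0=B$. For $a\in[A]$, observe the same sums again with independent standard Gaussian noise:
\[
Y^a_t=\sum_i\omega_{t,i}\,q_t(z_i)+B^a_t.
\]
The maps $q_t$ still depend only on $Y^0$, and under $\P^-$ the $n$-th sample is omitted from these sums too. The collection $M=(Y^0,\dots,Y^A)$ is the transcript of a noisy gradient method with budget $\mu\sqrt{A+1}$. Hence
\begin{equation}\label{eq:infoM}
I(W;M\mid u)\le CA\,n^2\mu^2/r.
\end{equation}
For an integer $m\ge2$, we also draw $G\sim\mathcal N(0,I_d)$ and $\zeta^1,\dots,\zeta^m\sim\mathcal N(0,I_r)$, independently of everything else, and we set $\tilde u=u+G/\sqrt m$.

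Let $\psi$ be a function of one sample with values in a separable Hilbert space. The Jacobian of its mean with respect to $u$ is $J_\psi=\E_z[\psi(z)g^\top]$. The second step shows that, if $\psi$ is computed from $M$, then $J_\psi$ is close to having low rank.

\begin{lemma}\label{lemma:rank}
Let $2\le m\le r/2$ and $\eta,v>0$. Let $\psi$ be determined by $M$ and bounded for each value of $M$. Suppose that $\E[\norm{\psi(z)}^2\mid W,u]\le v^2$ for every fixed $z$, under both $\P$ and $\P^-$. Then there is an orthogonal projector $\Pi_\psi$ on $\R^d$, determined by $(\psi,\tilde u,W\zeta^1,\dots,W\zeta^m)$, such that
\[
\E^-\norm{J_\psi\Pi_\psi^\perp}_F^2\le v^2\Big(2d\eta+\frac8m\Big),\qquad
\E\rank\Pi_\psi\le\frac Cr\Big(I(W;M\mid u)+\frac d{\eta\min(m,\Lambda)}\Big).
\]
\end{lemma}

The score is governed by the likelihood ratio of one sample,
\begin{equation}\label{eq:L}
L(z)=\E_\omega\prod_{a=0}^A\mathcal E_\omega(z,B^a),\qquad\omega\sim\mathrm{Bernoulli}(\nu)^{\otimes T}.
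\end{equation}
Lemma \ref{lemma:rank} does not apply to $L$, which depends on the unobserved noise. The third step uses the repeated observations to remove this obstacle. Write $B^{-a}=(B^b)_{b\in[A]\setminus\{a\}}$, and note that $B^{-a}$ is independent of $(Y^0,Y^a,W,u)$.

\begin{lemma}\label{lemma:split}
Let Assumption \ref{ass:privacy} hold. Then $L-1=\sum_{a=1}^{A+1}L_a$, where for each $a\le A$, $L_a(z)$ is a function of $(z,Y^0,Y^a,B^{-a})$. Furthermore, for every $a\le A+1$ and every fixed $z$, under both $\P$ and $\P^-$,
\[
\E[L_a(z)^2\mid W,u]\le v_a^2:=CA\mu^2e^{-2a}.
\]
\end{lemma}

The last term is negligible. Each other term, viewed as a function of the independent Gaussian vector $B^{-a}$, is a Hilbert-valued map determined by $M$, and Lemma \ref{lemma:rank} applies to it.

\subsection{Analysis of the information in the transcript}

We use two known facts. The first is the I-MMSE formula \citep{gsv}. If $Q$ is a square-integrable random vector and $B$ is an independent standard Gaussian, then
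\begin{equation}\label{eq:immse}
I(Q;Q+B)=\frac12\int_0^1\E\norm{Q-\E[Q\mid\sqrt\tau Q+B]}_2^2\,\mathrm d\tau.
\end{equation}
The second is the entropic Brascamp--Lieb inequality, see \citep{cce}. Let $\Xi$ be standard Gaussian, and let $P_i$ be orthogonal projectors with $\sum_iP_i\preceq\chi I$. Then, for any random variable $Y$,
\begin{equation}\label{eq:bl}
\sum_iI(P_i\Xi;Y)\le\chi\,I(\Xi;Y).
\end{equation}
To recall the reason, take the law of $\Xi$ given $Y$. The relative score of its image under $P_i$ is a conditional expectation of the projected relative score. By Jensen's inequality, the relative Fisher informations of the images add up to at most $\chi$ times that of the law. Integrating along the Ornstein--Uhlenbeck flow gives the same inequality for relative entropies, and averaging over $Y$ gives \eqref{eq:bl}.

\paragraph{Proof of Lemma \ref{lemma:info}.}
Let $U=(u,(y_i,\zeta_i)_{i\le n})$. As $W$ is independent of $U$, we have $I(W;Y\mid u)\le I(W;Y\mid U)$. We work conditionally on $U$.

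Let $Q_t=\sum_i\omega_{t,i}q_t(z_i)$ and $\mathcal I=\sum_tI(Q_t;Y_t\mid Y_{<t})$, which is finite because $Q_t$ is bounded. For $\tau\in[0,1]$, put
\[
\hat Q_{t,\tau}=\E[Q_t\mid Y_{<t},\sqrt\tau Q_t+B_t],\qquad
\hat Q^i_{t,\tau}=\E[Q_t\mid Y_{<t},\sqrt\tau Q_t+B_t,z_i].
\]
Given $(Y_{<t},Q_t)$, the vector $Y_t$ is independent of $z_i$. Therefore
\[
I(z_i;Y_t\mid Y_{<t})=I(Q_t;Y_t\mid Y_{<t})-I(Q_t;Y_t\mid Y_{<t},z_i).
\]
The chain rule, \eqref{eq:immse} and Pythagoras' theorem now give
\begin{equation}\label{eq:twoinfos}
2\mathcal I=\sum_t\int_0^1\E\|Q_t-\hat Q_{t,\tau}\|_2^2\,\mathrm d\tau,\qquad
2I(z_i;Y)=\sum_t\int_0^1\E\|\hat Q^i_{t,\tau}-\hat Q_{t,\tau}\|_2^2\,\mathrm d\tau.
\end{equation}
We now use that $Q_t$ is a sum over samples. Write $Q_t=\nu\sum_iq_t(z_i)+N_t$, where the batch noise satisfies $\E\norm{N_t}_2^2\le n\nu\gamma_t^2$. Since $q_t(z_i)$ is a function of $(Y_{<t},z_i)$,
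\[
\E\|Q_t-\hat Q_{t,\tau}\|_2^2=\E\langle Q_t,Q_t-\hat Q_{t,\tau}\rangle
=\nu\sum_i\E\langle q_t(z_i),\hat Q^i_{t,\tau}-\hat Q_{t,\tau}\rangle+\E\langle N_t,Q_t-\hat Q_{t,\tau}\rangle.
\]
Sum over $t$, integrate over $\tau$, and apply Cauchy--Schwarz together with \eqref{eq:twoinfos}. This yields
\begin{equation}\label{eq:selfbound}
2\mathcal I\le\mu\sum_i\sqrt{2I(z_i;Y)}+\mu\sqrt{n/\nu}\,\sqrt{2\mathcal I}.
\end{equation}

The matrix $\Xi=[W,g_1,\dots,g_n]$ is standard Gaussian, and $I(\Xi;Y)\le\mathcal I$ by the chain rule and data processing. Let $\mathbf b_i\in\R^{r+n}$ be the unit vector proportional to $(s\zeta_i,\mathbf e_i)$, where $\mathbf e_i$ is the $i$-th basis vector of $\R^n$. Given $U$, the sample $z_i$ is an invertible function of $\Xi\mathbf b_i$. Apply \eqref{eq:bl} to the projectors $\Xi\mapsto\Xi\mathbf b_i\mathbf b_i^\top$ to get
\[
\sum_iI(z_i;Y)\le\chi\,\mathcal I,\qquad\chi=\Big\|\sum_i\mathbf b_i\mathbf b_i^\top\Big\|_{\textup{op}}.
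\]
With \eqref{eq:selfbound} and Cauchy--Schwarz, this gives $\sqrt{2\mathcal I}\le\mu\sqrt{n\chi}+\mu\sqrt{n/\nu}$. Hence
\[
I(W;Y)\le\mathcal I\le n\mu^2(\chi+1/\nu).
\]

It remains to average over $U$. Let $Z$ and $\hat Z$ have rows $\zeta_i$ and $\zeta_i/\norm{\zeta_i}_2$, respectively. Then $\chi\le1+\|\hat Z\|_{\textup{op}}^2$. Since $\E[Z\mid\hat Z]=(\E\norm{\zeta_1}_2)\hat Z$, Jensen's inequality gives
\[
\E\|\hat Z\|_{\textup{op}}^2\le\frac{\E\opnorm Z^2}{(\E\norm{\zeta_1}_2)^2}\le\frac{C(n+r)}r.
\]
Finally, $1\le1/\nu\le n/d\le n/r$, and the claim follows. \qed

\subsection{Analysis of the Jacobians}

\paragraph{Proof of Lemma \ref{lemma:rank}.}
Write $J=J_\psi$ and $\bar\psi(w)=\frac12(\psi(w,1)+\psi(-w,-1))$, so that $J=\E_z[\bar\psi(u+sW\zeta+g)g^\top]$. Let $N_\psi=\E_z\norm{\psi(z)}^2$. Under both laws, $\E[N_\psi\mid W,u]\le v^2$. In the first two steps we condition on $(M,W,u)$.

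\emph{Step 1: $J$ is small along $W$.} The Gaussian vectors $\zeta-sW^\top g$ and $sW\zeta+g$ are uncorrelated, hence independent. Thus $sJW=\E_z[\bar\psi(u+sW\zeta+g)\zeta^\top]$, and Bessel's inequality gives
\begin{equation}\label{eq:JW}
\norm{JW}_F^2\le dN_\psi/\Lambda.
\end{equation}

\emph{Step 2: $J$ can be estimated from the side information.} Let $\varrho=m^{-1/2}$, and define
\[
\Psi(w)=\E_g\,\bar\psi\big(w+\sqrt{1-\varrho^2}\,g\big),\qquad
\hat J=\frac1m\sum_{j=1}^m\nabla\Psi(\tilde u+sW\zeta^j).
\]
We claim that, with expectation over $G,\zeta^1,\dots,\zeta^m$,
\begin{equation}\label{eq:Jhat}
\E\|\hat J-J\|_F^2\le4N_\psi/m.
\end{equation}
We have $\nabla\Psi(w)=(1-\varrho^2)^{-1/2}\E_g[\bar\psi(w+\sqrt{1-\varrho^2}g)g^\top]$, and $\varrho G+\sqrt{1-\varrho^2}g$ is standard Gaussian. So Bessel's inequality gives $\E\|\nabla\Psi(\tilde u+sW\zeta^1)\|_F^2\le2N_\psi$. The $m$ terms of $\hat J$ are i.i.d.\ given $G$, whence
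\[
\E\|\hat J-\E[\hat J\mid G]\|_F^2\le2N_\psi/m.
\]
To treat $\E[\hat J\mid G]$, let $\sum_{l\ge0}\phi_l$ be the Hermite expansion of $g\mapsto\E_\zeta\bar\psi(u+sW\zeta+g)$, with $\phi_l$ of degree $l$. Then $\E_\zeta\Psi(u+\varrho G+sW\zeta)=\sum_l\varrho^l\phi_l(G)$. Differentiating in $G$ gives
\[
\E[\hat J\mid G]=\sum_{l\ge1}\varrho^{l-1}\nabla\phi_l(G).
\]
Here $\nabla\phi_1=J$, the terms are orthogonal, and $\E\norm{\nabla\phi_l}_F^2=l\,\E\norm{\phi_l}^2$. As $m\ge2$,
\[
\E\|\E[\hat J\mid G]-J\|_F^2=\sum_{l\ge2}l\,m^{1-l}\,\E\norm{\phi_l}^2\le2N_\psi/m.
\]
Adding the two variances proves \eqref{eq:Jhat}.

\emph{Step 3: the projector.} Let $\Pi=\Pi_\psi$ project onto the eigenvectors of $\hat J^*\hat J$ with eigenvalue larger than $\eta v^2$. Then $\|\hat J\Pi^\perp\|_F^2\le d\eta v^2$, and \eqref{eq:Jhat} gives the first claim of the lemma. We also have $\eta v^2\Pi\preceq\hat J^*\hat J$. By \eqref{eq:JW}, \eqref{eq:Jhat} and $\E\opnorm W^2\le Cd$,
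\begin{equation}\label{eq:PiW}
\E\norm{\Pi W}_F^2\le\frac{2\,\E\norm{JW}_F^2+2\,\E\big[\opnorm W^2\|\hat J-J\|_F^2\big]}{\eta v^2}\le\frac{Cd}{\eta\min(m,\Lambda)}.
\end{equation}

\emph{Step 4: the rank.} Let the columns of $O\in\R^{r\times(r-m)}$ be an orthonormal basis of the orthogonal complement of $\zeta^1,\dots,\zeta^m$, chosen as a function of these vectors. Set $W_\perp=WO$. This matrix is standard Gaussian and independent of $\mathcal G=(u,G,(\zeta^j)_j,(W\zeta^j)_j)$. By the chain rule,
\[
I(W_\perp;M,\mathcal G)=I(W_\perp;M\mid\mathcal G)\le I(W;M\mid u,G,(\zeta^j)_j)=I(W;M\mid u).
\]
The projector $\Pi$ is a function of $(M,\mathcal G)$. Consider
\[
F=\frac{\log2}2\,(r-m)\rank\Pi-\frac12\norm{\Pi W_\perp}_F^2.
\]
If $W_\perp$ is replaced by an independent copy, then $\E e^F=1$, because $\E e^{-\chi_k^2/2}=2^{-k/2}$ for a chi-squared variable with $k$ degrees of freedom. The Donsker--Varadhan inequality therefore gives $\E F\le I(W_\perp;M,\mathcal G)$. Combine this with \eqref{eq:PiW}, $\norm{\Pi W_\perp}_F\le\norm{\Pi W}_F$ and $r-m\ge r/2$ to obtain the second claim. \qed

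\subsection{Analysis of the likelihood ratio}

\paragraph{Proof of Lemma \ref{lemma:split}.}
Fix $z$, and abbreviate $E_a^\pm=\mathcal E_\omega(z,\pm B^a)$. With $b$ ranging over $[A]$, we have the telescoping identity
\[
\prod_bE_b^+=\sum_{a=1}^AE_a^-\prod_{b<a}(E_b^+-E_b^-)\prod_{b>a}E_b^++\prod_b(E_b^+-E_b^-).
\]
Multiply it by $E_0^+$ and average over $\omega$. This gives $L-1=\sum_{a\le A+1}L_a$, where
\begin{align*}
L_a&=\E_\omega\Big[E_0^+E_a^-\prod_{b<a}(E_b^+-E_b^-)\prod_{b>a}E_b^+\Big]-\mathbf 1\{a=1\}\qquad(a\le A),\\
L_{A+1}&=\E_\omega\Big[E_0^+\prod_b(E_b^+-E_b^-)\Big].
\end{align*}
The product $E_0^+E_a^-$ involves $B^0$ and $B^a$ only through the maps $q_t$ and the difference $B^0-B^a=Y^0-Y^a$. The maps $q_t$ are determined by $Y^0$. This proves the first claim.

For the second moments, write the square with two independent copies $\omega,\omega'$, and let
\[
k=\sum_t\omega_t\omega_t'\norm{q_t(z)}_2^2\ \le\ \bar k=\sum_t\omega_t\omega_t'\gamma_t^2.
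\]
First integrate $B^1,\dots,B^A$, which are independent of $B^0$ and of the $q_t$. The product of the two copies of a factor $E_b^\pm$ has mean $e^k$. For a factor $E_b^+-E_b^-$, this mean is $2e^k-2e^{-k}=4\sinh k$. Both means are nonnegative and increasing in $k$, so we may replace $k$ by $\bar k$. Then integrate $B^0$ using \eqref{eq:moments}. Since $L_1+1$ has mean one, we obtain, conditionally on $(W,u)$,
\[
\E L_1^2\le\E\big[e^{(A+1)\bar k}-1\big],\qquad
\E L_a^2\le\E\big[e^{(A+1)\bar k}(4\sinh\bar k)^{a-1}\big]\quad(2\le a\le A+1).
\]
For $k\ge0$ we have $e^k-1\le ke^k$ and $4\sinh k\le4ke^k\le e^{-2}e^{12k}$. Use the bound $4ke^k$ for one factor $4\sinh\bar k$ and the last bound for the others. For all $a\le A+1$, this gives
\[
\E L_a^2\le CAe^{-2a}\,\E\big[\bar k\,e^{13A\bar k}\big].
\]
The variables $\omega_t\omega_t'$ are independent $\mathrm{Bernoulli}(\nu^2)$. With $\Gamma=\exp(13A\max_t\gamma_t^2)$, it follows that
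\[
\E\big[\bar k\,e^{13A\bar k}\big]\le\mu^2\Gamma\prod_t\big(1+\nu^2(e^{13A\gamma_t^2}-1)\big)\le\mu^2\Gamma\exp(13A\mu^2\Gamma).
\]
By Assumption \ref{ass:privacy}, both $\Gamma$ and $A\mu^2$ are bounded by a constant, so this is at most $C\mu^2$. \qed

\subsection{Analysis of the test error}

\paragraph{Proof of Proposition \ref{prop:core}.}
Let $\Pi$ be any orthogonal projector determined by $M$, $W$, $\tilde u$ and $\zeta^1,\dots,\zeta^m$. Define
\[
\xi=\E_z[L(z)g],\qquad\beta=\frac nd\Big(\E^-\|\Pi^\perp\xi\|_2^2\Big)^{1/2}+\sqrt{\frac md}.
\]

\emph{Step 1: integration by parts.} Condition on $W$, $\tilde u$, the $\zeta^j$, the batch indicators, the noise vectors $B^a$, and the triples $(y_i,\zeta_i,u+g_i)$. This fixes $M$, $\Pi$ and the field $V$. The conditional law of $u$ is Gaussian, and the gradient of its log-density is
\[
-\frac d{\rho^2}u+\sum_ig_i+\sqrt m\,G.
\]
Let $X$ be either $V$ or the identity field. Integration by parts and the symmetry between samples give
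\[
\frac d{\rho^2}\E\langle u,\Pi^\perp X(u)\rangle-\E\dv(\Pi^\perp X)(u)=n\,\E\langle g_n,\Pi^\perp X(u)\rangle+\sqrt m\,\E\langle G,\Pi^\perp X(u)\rangle.
\]
Apply the change of measure of Section \ref{sec:ngm} to the transcript $M$. Under $\P^-$ and given $(W,u)$, the $n$-th sample and its batch indicators are independent of everything else. Integrating them out and recalling \eqref{eq:L}, we get $\E\langle g_n,\Pi^\perp X(u)\rangle=\E^-\langle\xi,\Pi^\perp X(u)\rangle$. Hence, if $X(u)$ has $L^2$ norm at most $N_X$ under both laws,
\begin{equation}\label{eq:stein}
\Big|\E\langle u,\Pi^\perp X(u)\rangle-\frac{\rho^2}d\,\E\dv(\Pi^\perp X)(u)\Big|\le\rho^2\beta N_X.
\end{equation}
For the identity field, $N_X=\rho$ and the divergence is $d-\rank\Pi$. Since $\E\norm u_2^2=\rho^2$, \eqref{eq:stein} gives
\[
\E\norm{\Pi u}_2^2\le\rho^2\Big(\frac{\E\rank\Pi}d+\rho\beta\Big).
\]
For $X=V$, we have $\norm{V(u)}_2\le1+\norm u_2/\rho$, so we may take $N_X=2$. The divergence is at most $\sqrt d/\rho$. Splitting $\langle u,V\rangle=\langle\Pi u,V\rangle+\langle u,\Pi^\perp V\rangle$, we conclude that
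\begin{equation}\label{eq:final}
\frac1\rho\,\E\ip u{V(u)}\le2\Big(\frac{\E\rank\Pi}d+\rho\beta\Big)^{1/2}+\frac1{\sqrt d}+2\rho\beta.
\end{equation}

\emph{Step 2: case (a).} Since $\E_zg=0$, Lemma \ref{lemma:split} gives $\xi=\sum_{a\le A+1}\xi_a$, with $\xi_a=\E_z[L_a(z)g]$. By Bessel's inequality, $\E^-\norm{\xi_a}_2^2\le v_a^2$. Also $\sum_av_a\le C\mu\sqrt A$. Take $\Pi=0$ and $m=2$. Then $\rho\beta\le Cc_0+\bar\rho\sqrt{2/d}$, and \eqref{eq:final} gives the claim.

\emph{Step 3: case (b).} If $r\le d^{1/4}$, then (b) implies (a) for large $d$. So let $r>d^{1/4}$. Fix a small constant $\alpha\in(0,1/2)$, and set
\[
m=\lfloor\alpha r\rfloor,\qquad\eta=\frac A{\alpha r\min(m,\Lambda)}.
\]
For large $d$, we have $2\le m\le r/2$, $m\ge\alpha r/2$ and $d\eta\ge1/m$.

For $a\le A$, let $\psi_a(z)$ be $L_a(z)$ regarded as a function of $B^{-a}$. It is an element of the $L^2$ space of the standard Gaussian measure. The map $\psi_a$ is determined by $(Y^0,Y^a)$, and it is bounded in $z$ because the $q_t$ are. By Lemma \ref{lemma:split}, it satisfies the hypothesis of Lemma \ref{lemma:rank} with $v=v_a$. Let $\Pi_a=\Pi_{\psi_a}$, and let $\Pi$ project onto the sum of the ranges of $\Pi_1,\dots,\Pi_A$. By Lemma \ref{lemma:rank}, \eqref{eq:infoM} and (b),
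\begin{equation}\label{eq:ranksmall}
\frac{\E\rank\Pi}d\le C\Big(\frac{A^2n^2\mu^2}{dr^2}+\alpha\Big)\le C(c_0^2+\alpha).
\end{equation}
For each $w\in\R^d$, the number $\ip{\xi_a}w$ is the function $J_{\psi_a}w$ evaluated at $B^{-a}$. Moreover, $B^{-a}$ is independent of $(J_{\psi_a},\Pi_a)$. Consequently,
\[
\E^-\|\Pi^\perp\xi_a\|_2^2\le\E^-\|\Pi_a^\perp\xi_a\|_2^2=\E^-\|J_{\psi_a}\Pi_a^\perp\|_F^2\le10\,d\eta\,v_a^2.
\]
For the last term, $v_{A+1}\le C\mu\sqrt A/d\le C\mu\sqrt{Ad\eta}$. The triangle inequality now gives $(\E^-\|\Pi^\perp\xi\|_2^2)^{1/2}\le C\mu\sqrt{Ad\eta}$. Therefore, by (b),
\begin{equation}\label{eq:betasmall}
\rho\beta\le\frac{C\rho\,n\mu A}{\alpha\sqrt{dr\min(r,\Lambda)}}+\bar\rho\sqrt\alpha\le\frac{C(1+\bar\rho)c_0}\alpha+\bar\rho\sqrt\alpha.
\end{equation}
Choose $\alpha$ small, then $c_0$ small, and insert \eqref{eq:ranksmall} and \eqref{eq:betasmall} in \eqref{eq:final}. \qed

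\paragraph{From the class mean to predictions.} Truncating $f$ to $[-1,1]$ cannot increase its risk, so we assume $|f|\le1$. Let $f_{\textup o}(w)=\frac12(f(w)-f(-w))$, and define
\[
\Phi(w)=\E_{\zeta,g}\,f_{\textup o}(w+sW\zeta+g).
\]
This function is odd and determined by $(Y,W)$, even if $f$ depends on $W$. It satisfies
\begin{equation}\label{eq:risk}
\E_z[yf(x)]=\Phi(u),\qquad\mathcal R(f)=1-2\Phi(u)+\E_z[f(x)^2].
\end{equation}
The derivatives of $\Phi$ are correlations of $f_{\textup o}$ with Hermite polynomials in $g$. By Bessel's inequality, everywhere on $\R^d$ and for every unit vector $w$,
\begin{equation}\label{eq:derivatives}
\norm{\nabla\Phi}_2\le1,\qquad\norm{\nabla^2\Phi}_F\le\sqrt2,\qquad|\partial_w^3\Phi|\le\sqrt6.
\end{equation}

Let $P_W^\perp$ project onto the orthogonal complement of the columns of $W$. As $r\le d/2$, standard Gaussian concentration \citep{vershynin} shows that the event
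\[
\mathcal H=\big\{\opnorm W\le2\sqrt d,\ \ \norm u_2^2\le2\rho^2,\ \ \|P_W^\perp u\|_2^2\ge\rho^2/3\big\}
\]
has probability $1-o(1)$. We have $\Sigma=\Sigma_0+uu^\top\succeq I$. On $\mathcal H$, the first $r$ eigenvalues of $\Sigma$ are at most $1+4\Lambda+2\rho^2$, and the others are at most $1+2\rho^2$. Since $\Sigma_0^{-1}\succeq P_W^\perp$, on $\mathcal H$ we also have
\begin{equation}\label{eq:baseline}
\mathcal R^*=1-u^\top\Sigma^{-1}u=\frac1{1+u^\top\Sigma_0^{-1}u}\le\frac3{3+\rho^2}.
\end{equation}

\paragraph{Proof of Theorem \ref{thm:chance}.}
The claims on $\Sigma$ and $\mathcal R^*$ hold on $\mathcal H$. Let $V(w)=\rho^{-1}\int_0^1\nabla\Phi(tw)\,\mathrm dt$. By \eqref{eq:derivatives}, this field is admissible in Proposition \ref{prop:core}, and $\Phi(u)=\rho\ip u{V(u)}$. Condition (b) holds for every $c_0$ once $d$ is large. Hence $\E\Phi(u)\le o(1)$, and \eqref{eq:risk} gives the bound on the risk. The same argument applied to the predictor $\sign f$ gives the bound on the accuracy. \qed

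\paragraph{Proof of Theorem \ref{thm:main}(i).}
Apply Proposition \ref{prop:core} with $\epsilon_0=1/100$ and $\bar\rho=1/24$, and set $C_+=3/c_0$. We choose the parameters of \eqref{eq:model} in one of two ways.

If $\sum_{j>r_+}\lambda_j\le d$, take $r=\Lambda=1$ and $\rho=\min\{\bar\rho,\ c_0d/(n\mu\log d)\}$. Then (a) holds.

Otherwise, since $\sum_{j\le d}1/j\le2\log d$, some index $j_*>r_+$ satisfies
\[
j_*\lambda_{j_*}\ge\frac1{4\log d}\Big(d+\sum_{j>r_+}\lambda_j\Big).
\]
Take $r=\lceil j_*/3\rceil$, $\Lambda=\lambda_{j_*}$ and $\rho=\min\{\bar\rho,\ c_0\sqrt{dr\Lambda}/(n\mu\log d)\}$. Then $r\le d/2$, and (b) holds.

In both cases,
\begin{equation}\label{eq:rho}
\rho^2\ge c\min\{1,\ \Delta(r_+)/\log^3d\}.
\end{equation}
On $\mathcal H$, the distribution satisfies Assumption \ref{ass:data}. Indeed, $\Lambda\le\lambda_r$, so the $j$-th eigenvalue of $\Sigma$ is at most $7\lambda_j$. Also $\E_ze^{v^\top x}\le e^{v^\top\Sigma v/2}$ for all $v$, which gives the sub-Gaussian bound.

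Write $\nabla\Phi(0)=h\hat v$, with $h\ge0$ and $\hat v$ a unit vector determined by $(Y,W)$. Proposition \ref{prop:core} with $V(w)=\hat v\hat v^\top w/\rho$ gives
\begin{equation}\label{eq:overlap}
\E\ip{\hat v}u^2\le\rho^2/100.
\end{equation}
Since $\Phi$ is odd, Taylor's formula and \eqref{eq:derivatives} give $2\Phi(u)\le2h\ip{\hat v}u+\norm u_2^3$. The density of $x$ with respect to $\mathcal N(0,\Sigma_0)$ is
\[
e^{-u^\top\Sigma_0^{-1}u/2}\cosh(u^\top\Sigma_0^{-1}x)\ge e^{-\norm u_2^2/2},
\]
which is at least $1/3$ on $\mathcal H$. Moreover, $\nabla\Phi(0)=\E_{\zeta,g}[f(sW\zeta+g)g]$. By Bessel's inequality, $\E_z[f(x)^2]\ge h^2/3$ on $\mathcal H$. Thus \eqref{eq:risk} gives, on $\mathcal H$,
\[
\mathcal R(f)\ge1+\frac{h^2}3-2h\ip{\hat v}u-\norm u_2^3\ge1-3\ip{\hat v}u^2-3\rho^3.
\]
By \eqref{eq:baseline}, $\mathcal R^*\le1-\rho^2/4$. As $\rho\le1/24$, we get $\RP\ge\rho^2/8-3\ip{\hat v}u^2$ on $\mathcal H$. Using \eqref{eq:overlap} and $\P(\mathcal H)\ge1/2$, we conclude that $\E[\RP\mid\mathcal H]\ge\rho^2/16$. This holds for every seed, hence on average over the seed. Some $(W,u)\in\mathcal H$ therefore has $\E[\RP\mid W,u]\ge\rho^2/16$, and \eqref{eq:rho} completes the proof. \qed

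\section{Proof of the upper bound}\label{sec:upper}

We prove Theorem \ref{thm:main}(ii). The method whitens as many directions as the budget allows and then runs DP-GD. Let $\hat\Sigma=\frac1n\sum_ix_ix_i^\top$ and $\norm\theta_\Sigma^2=\theta^\top\Sigma\theta$. Let $\clip_b$ be the projection onto the Euclidean (or Frobenius) ball of radius $b$.

The predictor $f=0$ has $\RP\le1$. We may therefore assume that $d/n$ and $\ell^4\Delta(r_-)$ are smaller than any constant that we choose. In particular, $r_-\ge1$.

\paragraph{The method.} With constants $C_1,C_2$ fixed below, set
\begin{gather*}
r=\min(d,\lfloor r_-\rfloor),\qquad h=\frac1r\Big(d+\sum_{j>r}\lambda_j\Big)\ge1,\qquad N=\lceil\log_2(2K\lambda_1)\rceil,\qquad h_k=2^{N-k}h,\\
b=C_1r\ell,\qquad\Cclip=C_2\sqrt{b\ell},\qquad T_0=\lceil12h\ell\rceil.
\end{gather*}
The first stage starts from $H_0=h_0I$. For $k=0,\dots,N-1$, it computes
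\[
S_k=\frac1n\sum_i\clip_b\big(H_k^{-1/2}x_ix_i^\top H_k^{-1/2}\big)+\frac{b\sqrt{2N}}{n\mu}\cdot\frac{B_k+B_k^\top}2,\qquad
H_{k+1}=H_k^{1/2}S_kH_k^{1/2}+h_{k+1}I,
\]
where $B_k$ is a standard Gaussian matrix. If $H_{k+1}$ is not positive definite, it is replaced by $I$.

The second stage uses the features $\varphi_i=H_N^{-1/2}x_i$. It starts from $\vartheta_0=0$ and, for $t\in[T_0]$, sets
\[
\vartheta_t=\vartheta_{t-1}-\frac1{2n}\sum_i\clip_{\Cclip}\big((\varphi_i^\top\vartheta_{t-1}-y_i)\varphi_i\big)+\varsigma B_t',\qquad\varsigma=\frac{\Cclip\sqrt{2T_0}}{2n\mu},
\]
with $B_t'\sim\mathcal N(0,I_d)$. Let $\theta_t=H_N^{-1/2}\vartheta_t$. The output is $x\mapsto x^\top\theta_{T_0}$, truncated to $[-1,1]$.

Each stage contributes $\mu^2/2$ to the squared budget. Since $\ell^4\Delta(r_-)=\ell^4drh/(n\mu)^2\le1$, the number of steps is $N+T_0\le Cn^2$, so the running time is polynomial.

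\paragraph{A good event.} With probability at least $1-C/n$, for all $i,k,t$,
\begin{gather}
\Sigma/2\preceq\hat\Sigma\preceq2\Sigma,\qquad\opnorm{B_k}\le C\sqrt{d\ell},\label{eq:good1}\\
x_i^\top H_k^{-1}x_i\le C\ell\,\tr(H_k^{-1}\Sigma),\qquad|x_i^\top\theta_t|\le C\sqrt\ell\,\norm{\theta_t}_\Sigma.\label{eq:good2}
\end{gather}
The bounds \eqref{eq:good1} are standard \citep{vershynin}. For \eqref{eq:good2}, take $i=n$ by symmetry. Under $\P^-$, the sample $x_n$ is independent of $H_k$ and $\theta_t$. Given $H_k$, the variable $x_n^\top H_k^{-1}x_n$ is a sum of squares of linear forms, so its sub-exponential norm is at most $K^2\tr(H_k^{-1}\Sigma)$. Each inequality thus fails with $\P^-$-probability at most $2e^{-10\ell}$. Now use \eqref{eq:transfer} and a union bound. The constants in \eqref{eq:good1} and \eqref{eq:good2} do not depend on $C_1$ or $C_2$. We work on this event.

\paragraph{Analysis of whitening.} We show by induction that
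\begin{equation}\label{eq:invariant}
\tfrac12(\hat\Sigma+h_kI)\preceq H_k\preceq2(\hat\Sigma+h_kI).
\end{equation}
For $k=0$, this follows from $\hat\Sigma\preceq2K\lambda_1I\preceq h_0I$. Suppose that it holds for $k$. Then $H_k\succeq(\Sigma+hI)/4$, so
\begin{equation}\label{eq:trace}
\tr(H_k^{-1}\Sigma)\le4K\sum_j\min(1,\lambda_j/h)\le8Kr.
\end{equation}
By \eqref{eq:good2}, no term of $S_k$ is clipped if $C_1$ is large enough. Hence
\[
H_{k+1}=\hat\Sigma+h_{k+1}I+H_k^{1/2}E_kH_k^{1/2},\qquad\opnorm{E_k}\le\frac{CC_1r\ell^2\sqrt d}{n\mu}\le\frac18,
\]
where $E_k$ is the noise in $S_k$ and $c_-$ is chosen small enough. Since $H_k\preceq4(\hat\Sigma+h_{k+1}I)$, this proves \eqref{eq:invariant} for $k+1$.

\paragraph{Analysis of clipping and noise.} Let $S=\frac1n\sum_i\varphi_i\varphi_i^\top$. From \eqref{eq:good2}, \eqref{eq:invariant}, \eqref{eq:trace} and $\hat\Sigma\succeq I/2$, we get
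\[
\frac1{6h}I\preceq S\preceq2I,\qquad\norm{\varphi_i}_2^2\le b.
\]
Let $\hat\theta$ be the least squares solution and $\hat\vartheta=H_N^{1/2}\hat\theta$. As $|y_i|\le1$, we have $\|\hat\vartheta\|_S\le1$. As long as no gradient has been clipped,
\[
\vartheta_t=\big(I-(I-S/2)^t\big)\hat\vartheta+Z_t,\qquad Z_t=\varsigma\sum_{k=0}^{t-1}(I-S/2)^kB'_{t-k}.
\]
Given the data and the first stage, if $S\preceq2I$, the vector $S^{1/2}Z_t$ is a centered Gaussian with covariance at most $2\varsigma^2I$. So, outside a further event of probability $C/n$,
\[
\max_{t\le T_0}\norm{Z_t}_S^2\le C\varsigma^2d\ell\le C\ell^4\Delta(r_-)\le1.
\]
Suppose that no gradient has been clipped up to step $t$. Then $\norm{\vartheta_t}_S\le2$, so $\norm{\theta_t}_\Sigma\le3$. By \eqref{eq:good2}, every gradient at the next step has norm at most $C\sqrt{b\ell}$. This is below $\Cclip$ if $C_2$ is large enough. By induction, no gradient is ever clipped, and
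\[
\|\theta_{T_0}-\hat\theta\|_\Sigma^2\le4\Big(1-\frac1{12h}\Big)^{2T_0}+4\norm{Z_{T_0}}_S^2\le\frac4{n^2}+C\ell^4\Delta(r_-).
\]

\paragraph{Conclusion.} Let $\theta^*=\Sigma^{-1}\E[xy]$, so that $\norm{\theta^*}_\Sigma\le1$. The vectors $x_i(y_i-x_i^\top\theta^*)$ are centered and independent. By Assumption \ref{ass:data},
\begin{equation}\label{eq:ols}
\E\big[\|\hat\theta-\theta^*\|_\Sigma^2\,\mathbf 1\{\hat\Sigma\succeq\Sigma/2\}\big]\le\frac4n\,\E\big[\|\Sigma^{-1/2}x\|_2^2\,(y-x^\top\theta^*)^2\big]\le\frac{Cd}n.
\end{equation}
Because of the truncation, $\RP\le\min\{4,\norm{\theta_{T_0}-\theta^*}_\Sigma^2\}$. The last two displays, together with the failure probability $C/n$, give the claim. \qed

\section{Concluding remarks}\label{sec:conclusion}

We have determined, up to logarithmic factors, the minimax cost of privacy for noisy gradient methods on sub-Gaussian data with any given bounds on the spectrum, relative to the best linear predictor. The number of parameters plays no role in the answer. What matters is the spectrum beyond its first $n\varepsilon/\sqrt d$ eigenvalues. When this part is heavy, a plateau in the learning curve does not make privacy free for DP-GD on any model, although it does for other private algorithms.

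The lower bounds have limits. For random batches, they do not cover expected batch sizes below $d$ or constant noise multipliers. They concern methods whose noise is calibrated to the whole transcript, so they do not apply to analyses that protect only the last iterate. They also assume that no public data are available, and this is necessary, since $\mathcal O(d)$ public unlabeled inputs suffice for whitening. It would be interesting to know whether hiding the iterates lets a gradient method reach $n\varepsilon\approx d$, and whether the data-dependent noise of \citep{issp} has a counterpart for deep networks.

\appendix

\section{Proofs for Section \ref{sec:main}}\label{app}

\paragraph{Proof of Corollary \ref{cor:threshold}.}
In the first case, $r_+^2\le\mathsf D/2$ for large $d$. Hence $\sum_{j>r_+}\lambda_j\ge\mathsf D-r_+^2\ge\mathsf D/2$, and $\Delta(r_+)\ge\frac12\log^4d$.

In the second case, $r_-^2>2\mathsf D$ for large $d$. If $\lambda_j\ge j$ for some $j$, then $\mathsf D\ge\sum_{i\le j}i\ge j^2/2$. Thus $\lambda_j<j$ for all $j>r_-$, and $\sum_{j>r_-}\lambda_j\le\mathsf D$. Since $d\le\mathsf D$, we get $\ell^4\Delta(r_-)\le2\ell^4d\,\mathsf D/(n\mu)^2=o(1)$. Also $d/n=o(1)$, because $\mu\le1$. \qed

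\paragraph{Proof of Proposition \ref{prop:issp}.}
We use the main theorem and Claim 3 of \citep{issp}, with privacy parameters $(1/2,\delta)$. Given thresholds $L_0\le c/\log^2(1/\delta)$ and $R_0>0$, their algorithm runs in polynomial time and is $(1/2,\delta)$-DP. Suppose that $X^\top X$ is invertible, that all leverage scores $x_i^\top(X^\top X)^{-1}x_i$ are at most $L_0$, and that all least squares residuals are at most $R_0$ in absolute value. Then the output $\tilde\theta$ has law $\mathcal N(\hat\theta,\varsigma^2(X^\top X)^{-1})$, with $\varsigma^2=\mathcal O(L_0R_0^2\log(1/\delta))$.

Run this algorithm on a uniformly random subset of $N=\lfloor\varepsilon n\rfloor$ samples. By amplification through subsampling \citep{bbg}, the result is $(\log(1+\varepsilon(e^{1/2}-1)),\delta)$-DP, and hence $(\varepsilon,\delta)$-DP.

Let $X_{-i}$ and $\hat\theta_{-i}$ be the design matrix and the least squares solution of the subset with sample $i$ removed. With probability $1-o(1)$, for every $i$ in the subset,
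\[
X_{-i}^\top X_{-i}\succeq N\Sigma/2,\qquad x_i^\top\Sigma^{-1}x_i\le Cd\log n,\qquad|x_i^\top\hat\theta_{-i}|\le C\sqrt{\log n}\,\|\hat\theta_{-i}\|_\Sigma.
\]
The last bound uses that $x_i$ is independent of $\hat\theta_{-i}$. Since $\|X_{-i}\hat\theta_{-i}\|_2^2\le N$, we have $\|\hat\theta_{-i}\|_\Sigma^2\le2$. A least squares residual is no larger in absolute value than the corresponding leave-one-out residual. So we may take $L_0=Cd\log n/N$ and $R_0=C\sqrt{\log n}$, and the hypothesis on $n\varepsilon$ gives $L_0=o(1/\log^2(1/\delta))$. On this event, with expectation over the algorithm,
\[
\E\|\tilde\theta-\hat\theta\|_\Sigma^2\le\frac{2\varsigma^2d}N=\mathcal O\Big(\frac{d^2\log^2n\,\log(1/\delta)}{N^2}\Big)=o(1).
\]
Together with \eqref{eq:ols} for $N$ samples and Markov's inequality, this gives $\RP=\|\tilde\theta-\theta^*\|_\Sigma^2=o(1)$ with probability $1-o(1)$. \qed

\end{document}
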